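# Exact and Extremal Null Laws of Circular Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** After scaling, the empirical circular optimal transport distance converges to the $L^1$-distance between a time-changed Brownian bridge and its level median. This limit depends on the sampling law, and its quantiles have so far been simulated one law at a time. We ask how large it is exactly, and for which law it is largest. Under uniformity we determine the limit distribution through an Airy function formula, and we obtain all its moments and its exact tail asymptotics. The extremal question has two different answers. In expectation, the uniform law is the unique worst case at every sample size $n\ge2$. In the tail of the limit law, two antipodal atoms are worst, which we prove using the Floquet discriminant of a periodic Jacobi matrix. Consequently $z_{1-\alpha/2}/4$ is the smallest asymptotic critical value that is valid for all circular distributions, at every level $\alpha\le0.059$.

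## 1 Introduction

Optimal transport distances are useful for inference once their size under sampling noise is understood. For data on the circle $S^1=\mathbb R/\mathbb Z$, this study was carried out by Hundrieser, Klatt and Munk [6]. Let $\lambda$ be the uniform law on $S^1$. For a probability measure $m$ and a function $f$ on $S^1$, put
$$\|f\|_m:=\min_{a\in\mathbb R}\int|f-a|\,dm,\qquad \|f\|:=\|f\|_\lambda .$$
The smallest minimizer $a$ for $m=\lambda$ is the *level median* of $f$. The circular optimal transport (COT) distance with geodesic cost equals $COT(\mu,\nu)=\|F_\mu-F_\nu\|$, where $F_\mu(t)=\mu([0,t])$; see [5, 6].

Let $\hat\mu_n$ be the empirical measure of $n$ i.i.d. observations from $\mu$, and let $B$ be a standard Brownian bridge. By [6, Theorem 3.1],
$$\sqrt n\,COT(\hat\mu_n,\mu)\xrightarrow{\ \mathcal D\ }W_\mu:=\|B\circ F_\mu\|$$
for every $\mu$. The COT test of [6] rejects above a quantile of $W_\mu$. These quantiles are tabulated there by Monte Carlo simulation for five von Mises laws, and the uniform law has the largest ones. This raises a question: *how large is the COT statistic under the null, and which null makes it largest?*

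We first determine the law of $W:=W_\lambda$ (Theorems 3.1–3.3). In particular,
$$\mathbb EW=\frac{\pi-2}{\sqrt{8\pi}},\qquad \mathbb EW^2=1-\frac{2\sqrt2}{3},\qquad \mathbb EW^3=\frac{25\pi-76}{64\sqrt{2\pi}},\tag{1}$$
and $\mathbb P(W>x)\sim\frac{2\sqrt3}{\pi}e^{-24x^2}$ as $x\to\infty$.

In expectation, the uniform law is indeed the worst case. For all $\mu$ and all $n$, Theorem 4.1 gives
$$\mathbb E\,COT(\hat\mu_n,\mu)\le\mathbb E\,COT(\hat\lambda_n,\lambda)=\int_0^{1/2}\frac{\mathbb E|\mathrm{Bin}(n,u)/n-u|}{1-u}\,du .$$
For critical values it is not. With $Z$ standard normal, Theorem 4.2 states that
$$\max_\mu\ \mathbb P(W_\mu>x)=\mathbb P(|Z|>4x)\qquad\text{for all }x\ge\sqrt2/3,\tag{2}$$
and the maximum is attained at $\mu_*=\frac12(\delta_0+\delta_{1/2})$.

On an interval, the counterpart of $W$ is the area $\int_0^1|B|$. Its Airy transform is due to Cifarelli and Shepp [13] and its tail to Tolmatz [16]. Perman and Wellner [11] treated the positive and negative areas jointly. We refer to Janson [7] for a survey and to Xia [18] for a recent use in testing. On the circle, Caracciolo and Sicuro [2] solve the quadratic and minimax costs, for which the optimal shift of the bridge is its mean or midrange. The level median has no such expression, and to our knowledge the law of $W$ has not been determined before. We handle it by a rotation argument that goes back to Chaumont [3].

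Extremal sampling laws on an interval were studied by Cohen, Tegnér and Wiesel [4]. There, the limit for two equal atoms at the endpoints dominates every other limit in increasing convex order. No such comparison holds on the circle, since $\mathbb EW=(\pi-2)\,\mathbb EW_{\mu_*}>\mathbb EW_{\mu_*}$. Our proof of (2) instead rests on a spectral constraint that comes from periodicity.

Section 2 provides two representations. Section 3 treats the law of $W$, and Section 4 the extremal problems. Section 5 gives consequences for testing, and Section 6 states what remains open.

## 2 Circular Optimal Transport: Rotating the Bridge

Let $G_n$ and $G'_{n'}$ be the empirical distribution functions of two independent uniform samples. We write $D$ for any of the three processes
$$G_n(u)-u,\qquad G_n(u)-G'_{n'}(u),\qquad B(u).$$
Each is centered and vanishes at $0$ and $1$, so we regard it as a function on $S^1$. Its increments over a partition into equal arcs are exchangeable, and
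$$D(s+\cdot)-D(s)\overset{\mathcal D}=D\qquad\text{for all }s\in S^1.\tag{3}$$
Let $m_\mu$ be the image of $\lambda$ under $F_\mu$ modulo $1$. Since $F_\mu$ is monotone, $m_\mu=\lambda$ only if $\mu=\lambda$. By the quantile transformation,
$$T_\mu:=\|D\circ F_\mu\|=\|D\|_{m_\mu}\tag{4}$$
has the law of $COT(\hat\mu_n,\mu)$, of the two-sample distance $COT(\hat\mu_n,\hat\mu'_{n'})$, or of $W_\mu$, respectively.

Almost surely, $B$ is continuous and all its level sets are null. Hence $a\mapsto\lambda(B>a)$ is a homeomorphism from $[\min B,\max B]$ onto $[0,1]$. Denote its inverse by $q$ and put $W(u):=\int_0^1|B-q(u)|$. Then $W(u)$ is continuous in $u$, bounded by $2\|B\|_\infty$, and $W(1/2)=W$.

The next lemma is a special case of the path transformation in [3]. It shows that $W$ is distributed as the area of a bridge conditioned to be positive half of the time.

**Lemma 2.1.** *For bounded measurable $\Phi$,*
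$$\mathbb E\,\Phi\Big(\lambda(B>0),\int_0^1|B|\Big)=\int_0^1\mathbb E\,\Phi(u,W(u))\,du .$$

*Proof.* By (3), the left side equals $\mathbb E\int_0^1\Phi\big(\lambda(B>B(s)),\int|B-B(s)|\big)\,ds$. The map $s\mapsto u=\lambda(B>B(s))$ preserves $\lambda$ and satisfies $B(s)=q(u)$. ∎

## 3 The Limit Distribution under Uniformity

### 3.1 Laplace Transform and Moments

Let $\psi:=-\mathrm{Ai}'/\mathrm{Ai}$. This function is holomorphic for $\operatorname{Re}z>0$ and satisfies $\psi^2=z+\psi'$. The classical Airy expansions give $\psi(z)\sim\sum_{j\ge0}\psi_jz^{(1-3j)/2}$ as $|z|\to\infty$, uniformly in this half-plane, where
$$\psi_0=1,\qquad 2\psi_j=\frac{4-3j}{2}\,\psi_{j-1}-\sum_{i=1}^{j-1}\psi_i\psi_{j-i}.$$
Thus $\psi_1=\frac14$, $\psi_2=-\frac5{32}$ and $\psi_3=\frac{15}{64}$. Define $R_k(\phi)$ by the formal identity
$$\sum_{k\ge0}R_k(\phi)\,\varepsilon^k=\Big(\sum_{j\ge0}\psi_j\cos((3j-1)\phi)\,\varepsilon^j\Big)^{-1}.$$
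For $z=|z|e^{2i\phi}$ with $|\phi|<\pi/4$, the leading coefficient $\cos\phi$ is bounded away from zero. Hence, uniformly in $\phi$,
$$K(z):=\frac1{\operatorname{Re}\sqrt z}-\frac1{\operatorname{Re}\psi(z)}\sim-\sum_{k\ge1}R_k(\phi)\,|z|^{-(3k+1)/2}.\tag{5}$$

**Theorem 3.1.** *The law of $W$ is characterized by*
$$\int_0^\infty e^{-xt}\,\frac{1-\mathbb E\,e^{-\sqrt2\,t^{3/2}W}}{t^{3/2}}\,dt=\frac2{\sqrt\pi}\int_0^\infty K(x+iy)\,dy,\qquad x>0.\tag{6}$$

*Proof.* For $a,b>0$ let $V(y)=|y|+a\mathbf 1_{y>0}+b\mathbf 1_{y\le0}$. By the Feynman–Kac formula [8], the Green function of $-d^2/dy^2+V$ at $(0,0)$ equals
$$\int_0^\infty(4\pi t)^{-1/2}\,\mathbb E\exp\Big(-t\int_0^1V\big(\sqrt{2t}\,B(s)\big)\,ds\Big)dt .$$
The decaying solutions on the two half-lines are $\mathrm{Ai}(a+y)$ and $\mathrm{Ai}(b-y)$, so this value is $1/(\psi(a)+\psi(b))$. With $\ell(t,u):=\mathbb Ee^{-\sqrt2t^{3/2}W(u)}$, Lemma 2.1 yields
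$$\frac1{\psi(a)+\psi(b)}=\int_0^\infty\!\!\int_0^1\frac{e^{-t(au+b(1-u))}}{\sqrt{4\pi t}}\,\ell(t,u)\,du\,dt .$$
After clearing the denominator, this extends analytically to $\operatorname{Re}a,\operatorname{Re}b>0$. In particular the denominator has no zeros there. If $\ell$ is replaced by $1$, the double integral equals $1/(\sqrt a+\sqrt b)$.

Subtract the two identities, set $a=x+iy$ and $b=x-iy$, and substitute $r=t(2u-1)$. This gives
$$K(x+iy)=\frac1{2\sqrt\pi}\int_{\mathbb R}e^{-iyr}h(r)\,dr,\qquad h(r):=\int_{|r|}^\infty e^{-xt}\,\frac{1-\ell(t,\frac12+\frac r{2t})}{t^{3/2}}\,dt .$$
We have $0\le1-\ell(t,u)\le Ct^{3/2}$, and $\ell$ is continuous in $u$. Hence $h$ is continuous and integrable. The function $y\mapsto K(x+iy)$ is even, and it is integrable by (5). Fourier inversion at $r=0$ is (6). Uniqueness of Laplace transforms, applied twice, shows that (6) determines the law. ∎

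**Theorem 3.2.** *For every integer $k\ge1$,*
$$\mathbb EW^k=\frac{4\,k!\;I_k}{(-\sqrt2)^k\sqrt\pi\;\Gamma\big(\frac{3k-1}2\big)},\qquad I_k:=\int_0^{\pi/4}R_k(\phi)(\cos2\phi)^{3(k-1)/2}\,d\phi .$$

*Proof.* Let $x\to\infty$ in (6). All moments of $W$ are finite, so by Taylor's formula the left side has the asymptotic expansion
$$-\sum_{k\ge1}\frac{(-\sqrt2)^k\,\mathbb EW^k}{k!}\,\Gamma\Big(\frac{3k-1}2\Big)x^{(1-3k)/2}.$$
On the right substitute $y=x\tan2\phi$, so that $|z|=x/\cos2\phi$ and $dy=2x\,d\phi/\cos^22\phi$. The uniform expansion (5) can be integrated termwise and gives $-\frac4{\sqrt\pi}\sum_{k\ge1} I_kx^{(1-3k)/2}$. Comparing coefficients proves the claim. ∎

**Example 1.** The first coefficients are
$$R_1=-\frac{\cos2\phi}{4\cos^2\phi},\qquad R_2=\frac{5\cos5\phi}{32\cos^2\phi}+\frac{\cos^22\phi}{16\cos^3\phi},$$
$$R_3=-\frac1{64}\Big(\frac{15\cos8\phi}{\cos^2\phi}+\frac{5\cos2\phi\cos5\phi}{\cos^3\phi}+\frac{\cos^32\phi}{\cos^4\phi}\Big).$$
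Substitute $\cos2\phi=\cos\omega$ for $k=1,3$ and $\cos2\phi=\cos^2\omega$ for $k=2$. Partial fractions then give
$$I_1=\frac{2-\pi}8,\qquad I_2=\frac{\pi(3-2\sqrt2)}{16},\qquad I_3=\frac{76-25\pi}{128},$$
which proves (1). Numerically, $W$ has mean $0.2277$, standard deviation $0.0731$ and skewness $0.97$.

### 3.2 Tail Behaviour

We use two classical results.

**(R)** Let $\xi$ be a centered stationary continuous Gaussian process with covariance $r(s)=1-cs^2+o(s^2)$, where $c>0$, and suppose $r<1$ on $(0,h]$. Then $\mathbb P(\max_{[0,h]}\xi>u)\sim\frac{h\sqrt{2c}}{2\pi}e^{-u^2/2}$ as $u\to\infty$ [10, Theorem 12.2.9].

**(S)** Let $[f]$ denote the Hölder seminorm of exponent $1/3$ on $S^1$. As $x\to\infty$, the processes $B/x$ satisfy a large deviation principle with respect to $[\,\cdot\,]$, with speed $x^2$ and good rate function $\frac12\int f'^2$. This is Schilder's theorem in Hölder norm [1], transferred to the bridge by contraction.

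**Theorem 3.3.** *As $x\to\infty$,*
$$\mathbb P(W>x)\sim\frac{2\sqrt3}{\pi}\,e^{-24x^2}.$$

*Proof.* Define $g(t)=12t(1-2t)$ on $[0,\frac12]$ and $g(t+\frac12)=-g(t)$. Put
$$g_s=g(\cdot-s),\qquad\chi_s=\operatorname{sign}g_s,\qquad Y_s=\int\chi_sB,\qquad M=\max_sY_s .$$
Since $\int\chi_s=0$, we have $M\le W$. We show that $M$ and $W$ have the same tail.

*Step 1: the tail of $M$.* From $-g_s''=48\chi_s$ we get $Y_s=\frac1{48}\int g_s'\,dB$. Thus $Y$ is stationary, with
$$48\operatorname{Cov}(Y_0,Y_s)=\int\chi_sg=1-24s^2+32|s|^3,\qquad|s|\le\tfrac12.\tag{7}$$
Apply (R) with $h\uparrow1$ for a lower bound, and to two half circles for an upper bound. This gives $\mathbb P(M>x)\sim\frac{2\sqrt3}\pi e^{-24x^2}$.

*Step 2: localization.* Let $f$ be absolutely continuous with level median $0$. The components of $\{f\ne0\}$ are arcs of lengths $l_i\le\frac12$, so $\sum l_i^3\le\frac14$. On such an arc, identified with $[0,l]$,
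$$\int_0^l|f|=\Big|\int_0^l\Big(\frac l2-t\Big)f'(t)\,dt\Big|\le\Big(\frac{l^3}{12}\int_0^lf'^2\Big)^{1/2}.$$
Summation and the Cauchy–Schwarz inequality give $48\|f\|^2\le\int f'^2$. For $f\ne0$, equality requires two half circles carrying parabolas of equal size and opposite sign. So the minimum of $\frac12\int f'^2$ over $\{\|f\|\ge1\}$ is $24$, and up to additive constants it is attained only at the $g_s$. A good rate function attains its infimum on closed sets. Hence (S) yields, for every $\varepsilon>0$,
$$\mathbb P\Big(W\ge x,\ \inf_\sigma\,[B/x-g_\sigma]\ge\varepsilon\Big)=o(e^{-24x^2}).\tag{8}$$

*Step 3: a pathwise bound.* Let $H_s=[B-Y_sg_s]$ and $\Delta_s=B(s+\frac12)-B(s)=\frac12Y_s'$. The increments of $B-Y_sg_s$ are uncorrelated with $Y_s$, so $H_s$ is independent of $Y_s$. Its law does not depend on $s$, and Fernique's theorem gives $\kappa\in(0,1)$ with $\mathbb Ee^{2\kappa H_0^2}<\infty$.

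For $t\in S^1$, let $s'\in\{s,s+\frac12\}$ be the nearer point, at distance $d$. Then
$$\chi_s(t)\big(B(t)-B(s')\big)\ge6Y_sd-H_sd^{1/3}\qquad\text{if }Y_s>0.$$
Moreover, $W\le\int|B-B(s)|=Y_s+2\int\big(\chi_s(B-B(s))\big)^-$. For $Y_s>0$ it follows that
$$W\le Y_s+|\Delta_s|+8\int_0^\infty(H_sv^{1/3}-6Y_sv)^+\,dv=Y_s+|\Delta_s|+\frac{H_s^3}{18Y_s^2}.\tag{9}$$

*Step 4: comparison.* Fix $\eta>0$, put $\delta=\kappa/48$, and take a grid of $\lceil x^9\rceil$ equidistant points. Consider the event
$$E=\Big\{W>x,\ \ M\le x-\eta/x,\ \ [B/x-g_\sigma]<\varepsilon\text{ for some }\sigma\Big\}.$$
On $E$ we have $|Y_s/x-\int\chi_sg_\sigma|\le\varepsilon$ for all $s$. By (7), a maximizer $s^*$ of $Y$ lies within $O(\sqrt\varepsilon)$ of $\sigma$, and $\Delta_{s^*}=0$. If $\varepsilon$ is fixed small enough and $x$ is large, the grid point $s$ nearest to $s^*$ therefore satisfies
$$Y_s\ge x/2,\qquad H_s\le\delta x,\qquad|\Delta_s|\le2[B]x^{-3}\le Cx^{-2}.$$
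Now (9) gives $Y_s>x-(C+H_s^3)/x^2$. Together with $Y_s\le x-\eta/x$, this forces $H_s^3\ge\eta x/2$.

For a fixed grid point, independence shows that on $\{H_s\le\delta x\}$,
$$\mathbb P\Big(Y_s>x-\frac{C+H_s^3}{x^2}\,\Big|\,H_s\Big)\le e^{-24x^2+48(C+H_s^3)/x}\le2e^{-24x^2+\kappa H_s^2}.$$
Summing over the grid,
$$\mathbb P(E)\le2\lceil x^9\rceil\, e^{-24x^2}\,e^{-\kappa(\eta x/2)^{2/3}}\,\mathbb Ee^{2\kappa H_0^2}=o(e^{-24x^2}).$$
With (8) we obtain
$$\mathbb P(M>x)\le\mathbb P(W>x)\le\mathbb P(M>x-\eta/x)+o(e^{-24x^2}).$$
By Step 1, the ratio of the two bounds tends to $e^{48\eta}$. Letting $\eta\downarrow0$ completes the proof. ∎

## 4 Extremal Null Distributions

### 4.1 The Uniform Law Maximizes the Mean

We need one fact from fluctuation theory. Let $0=S_0,S_1,\dots,S_J$ have exchangeable integrable increments, and let $S_{(0)}\le\dots\le S_{(J)}$ be their ordered values. Then
$$\mathbb ES_{(k)}=\sum_{j=1}^k\frac{\mathbb ES_j^+}j-\sum_{j=1}^{J-k}\frac{\mathbb ES_j^-}j.\tag{10}$$
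This combines the Wendel–Port identity $\mathbb ES_{(k)}=\mathbb E\max_{j\le k}S_j+\mathbb E\min_{j\le J-k}S_j$ [12, 17] with Kac's formula for the expected maximum [9]. The exchangeable case follows from the i.i.d. case by polarization.

**Theorem 4.1.** *Let $T_\mu$ be any of the three statistics in (4). For every $\mu$ and every increasing concave $\varphi\colon[0,\infty)\to\mathbb R$, we have $\mathbb E\varphi(T_\mu)\le\mathbb E\varphi(T_\lambda)$. Moreover,*
$$\mathbb ET_\mu\le\mathbb ET_\lambda=\int_0^{1/2}\frac{\mathbb E|D(u)|}{1-u}\,du .\tag{11}$$
*If $D=B$, or if all sample sizes are at least $2$, the inequality in (11) is strict for $\mu\neq\lambda$.*

*Proof.* *Comparison.* Write $m=m_\mu$. If $a$ minimizes $\int|f-a|\,d\lambda$, then
$$\int_0^1\|f(s+\cdot)\|_m\,ds\le\int_0^1\!\!\int|f(s+u)-a|\,m(du)\,ds=\|f\|.\tag{12}$$
By (3), each $\|D(s+\cdot)\|_m$ has the law of $T_\mu$. Jensen's inequality in $s$ gives the first claim.

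*The value.* Put $\gamma(u)=\mathbb E|D(u)|$. This function is continuous, and $\gamma(u)=\gamma(1-u)$ by (3). Apply (10) to $S_j=D(j/N)$ with $J=N-1$. Since $\mathbb ES_j^\pm=\gamma(j/N)/2$,
$$\mathbb E\big(S_{(k)}-S_{(k-1)}\big)=\frac{\gamma(k/N)}2\Big(\frac1k+\frac1{N-k}\Big).$$
In the sum of absolute deviations from a median, this gap is counted $\min(k,N-k)$ times. Therefore
$$\mathbb E\min_a\frac1N\sum_{j=0}^{N-1}|S_j-a|=\sum_{k=1}^{N-1}\frac{\gamma(k/N)}{2\max(k,N-k)}.$$
As $N\to\infty$, the left side tends to $\mathbb E\|D\|$ by dominated convergence. The right side tends to the integral in (11).

*Strictness.* Suppose that $\mathbb ET_\mu=\mathbb ET_\lambda$. Both ends of (12) are Lipschitz in $f\in L^1(\lambda)$, so they agree on the support of the law of $D$ in $L^1(\lambda)$. For $b\in(0,1/n)$ put
$$d=\tfrac12-\tfrac1n+2b,\qquad A=[0,b)\cup[d,d+\tfrac12-b),$$
so that $\lambda(A)=\frac12$. In each case, the support contains a function $f$ that is above some level $a$ on $A$ and below it almost everywhere else:

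- For one sample, place one observation at $0$ and the others at $d$, and take $a=1/n-b$.
- For two samples, also place one observation of the second sample at $b$ and the others at $d+\frac12-b$. The successive values of $f$ are $\frac1n,\ \frac1n-\frac1{n'},\ 1-\frac1{n'},\ 0$.
- For $D=B$, the support is all of $L^1(\lambda)$, and we use $n=2$ to define $A$.

Equality in (12) means that $a$ is a median of $f(s+\cdot)$ under $m$ for almost every $s$. Hence $m(A-s)\le\frac12$ almost everywhere. Its average over $s$ is $\frac12$, so it is almost everywhere constant. In terms of Fourier coefficients, $\widehat{\mathbf 1_A}(k)\,\overline{\hat m(k)}=0$ for all $k\ne0$.

With $w=e^{-2\pi ikb}$ and $\omega=e^{-2\pi ik(1/2-1/n)}$,
$$2\pi ik\,\widehat{\mathbf 1_A}(k)=1-w+\omega w^2-(-1)^k\omega w .$$
This is a nonzero polynomial in $w$, so it is nonzero for some $b$. Thus $\hat m(k)=0$ for all $k\neq0$, which gives $m=\lambda$ and $\mu=\lambda$. ∎

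**Remark 1.** For $D=B$ we have $\gamma(u)=\sqrt{2u(1-u)/\pi}$, and (11) confirms the value of $\mathbb EW$ in (1) by an independent route. For one sample, $\gamma(u)\le\sqrt{u(1-u)/n}$ gives $\mathbb E\,COT(\hat\mu_n,\mu)\le(\pi-2)/(4\sqrt n)$ for all $\mu$ and $n$.

**Example 2.** For two samples of size $n$, put $c_j=\binom{2j}j4^{-j}$. An integer-valued variable $X$ satisfies $\mathbb E|X|=\frac1{2\pi}\int_{-\pi}^\pi\frac{1-\mathbb E\cos\theta X}{1-\cos\theta}\,d\theta$. Applied to $X=nD(u)$, this gives
$$n\gamma(u)=\frac12\sum_{j=1}^n(-1)^{j-1}\binom nj c_{j-1}\big(4u(1-u)\big)^j .$$
Furthermore,
$$\int_0^{1/2}\frac{(4u(1-u))^j}{1-u}\,du=\frac1{(2j-1)c_{j-1}}-\frac1{2j}.$$
The two resulting sums are $\sum_{j\ge1}\binom nj\frac{(-1)^{j-1}}{2j-1}=c_n^{-1}-1$ and $\sum_{j\ge1}\binom nj\binom{1/2}j=(2n+1)c_n-1$. Hence the expected length of an optimal matching between two $n$-samples from any circular law is at most
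$$\frac12\left(\frac{(2n)!!}{(2n-1)!!}-\frac{(2n+1)!!}{(2n)!!}\right).$$
For $n\ge2$, equality holds exactly for the uniform law.

### 4.2 Antipodal Atoms Maximize the Tail

For $\mu_*=\frac12(\delta_0+\delta_{1/2})$ we have $W_{\mu_*}=|B(\frac12)|/2$, which is distributed as $|Z|/4$.

**Theorem 4.2.** *For every probability measure $\mu$ on $S^1$ and every $x\ge\sqrt2/3$,*
$$\mathbb P(W_\mu>x)\le\mathbb P(W_{\mu_*}>x)=\mathbb P(|Z|>4x).$$

The proof uses two lemmas. Call a finite vector $\theta$ with nonnegative entries *admissible* if
$$4z\prod_i(1-z\theta_i)^+\ge1\qquad\text{for some }z>0.\tag{13}$$
Below, $Z_1,Z_2,\dots$ are independent standard normal variables. The first lemma rests on the relation between the periodic and antiperiodic spectra of a Jacobi matrix, which is classical in Floquet theory [15, Chapter 7].

**Lemma 4.3.** *Let $\mu=\sum_{j=0}^{N-1}w_j\delta_{j/N}$ with $N\ge3$ and all $w_j>0$. Then $16W_\mu^2$ is bounded by a variable distributed as $\sum\theta_iZ_i^2$, with $\theta$ admissible.*

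*Proof.* Put $S_j=B(F_\mu(j/N))$ and $\xi_j=S_j-S_{j-1}$, with indices modulo $N$. The vector $\xi$ has covariance $P-ww^\top$, where $P=\operatorname{diag}(w)$. Let $L$ be the graph Laplacian of the $N$-cycle and $L^\dagger$ its pseudoinverse. With $\bar S$ the average of the $S_j$, the Cauchy–Schwarz inequality gives
$$W_\mu^2\le Q:=\frac1N\sum_j(S_j-\bar S)^2=\frac1N\,\xi^\top L^\dagger\xi .$$
Choose a $P$-orthonormal basis with $NLv_i=z_iPv_i$, where $v_0=\mathbf 1$ and $0=z_0<z_1\le\dots\le z_{N-1}$. The variables $Z_i=v_i^\top\xi$, $i\ge1$, are independent standard normal, and $\xi=\sum_{i\ge1}Z_iPv_i$. Hence $Q=\sum_{i\ge1}Z_i^2/z_i$.

Every principal minor of $L$ of order $N-1$ equals $N$, and $\sum w_j=1$. So $\det(L-zP/N)$ has derivative $-1$ at $z=0$, and
$$\det(L-zP/N)=-\Pi(z),\qquad\Pi(z):=z\prod_{i\ge1}(1-z/z_i).$$
Now change the two corner entries of $L$ from $-1$ to $+1$. In the Leibniz expansion, only the two permutations that run once around the cycle are affected, and each contribution changes from $-1$ to $+1$. The new determinant is therefore $4-\Pi(z)$. It has only real zeros, because the modified matrix is symmetric and $P$ is positive definite.

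By Rolle's theorem, $\Pi$ has a critical point in $(0,z_1)$. Since $4-\Pi$ has only real zeros, its smallest zero $\zeta$ is at most this critical point. Also $\zeta>0$, because $\Pi\le0$ on $(-\infty,0]$. Thus $\theta_i=16/z_i$ satisfies (13) with $z=\zeta/16$. ∎

Székely and Bakirov [14] maximized the tail of a Gaussian quadratic form with given mean. Here their result would only compare $W_\mu$ with $|Z|/\sqrt{12}$. We adapt their method of varying two coefficients to the constraint (13).

**Lemma 4.4.** *If $\theta$ is admissible and $t\ge32/9$, then $\tau(\theta):=\mathbb P(\sum\theta_iZ_i^2>t)\le\mathbb P(Z^2>t)$.*

*Proof.* By right continuity we may assume $t>32/9$. Admissible vectors satisfy $\theta_i\le1$, and those of a given length form a compact set. Let $\theta$ maximize $\tau$ on this set, let $z$ satisfy (13), and put $p_i=z\theta_i/(1-z\theta_i)$.

The left side of (13) has maximum exactly $1$ in $z$. Otherwise $c\theta$ would be admissible for some $c>1$, and $\tau(c\theta)>\tau(\theta)$. So $z$ is a critical point at which (13) is an equality, which means
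$$\sum_ip_i=1,\qquad4z=\prod_i(1+p_i).\tag{14}$$
If only one $p_i$ is positive, then $z=\frac12$ and $\theta_i=1$, and the lemma follows. Suppose instead that at least two are positive, and label the two smallest positive values $p_1\ge p_2$.

Keeping $z$ fixed, replace $1+p_1$ by $(1+p_1)e^s$ and $1+p_2$ by $(1+p_2)e^{-s}$. For small $s>0$, the resulting $\theta(s)$ satisfies (13) with the same $z$, but $\sum p_i>1$. By (14) it is not a maximizer. We reach a contradiction by showing that $\frac d{ds}\tau(\theta(s))\ge0$ for small $s$.

Let $U=\sum p_iZ_i^2$. Exponential tilting gives
$$\tau(\theta(s))=\sqrt{4z}\;\mathbb E\big[e^{-U/2};\,U>zt\big].$$
Let $f$ be the density of the variable obtained from $U$ by replacing $Z_1^2$ and $Z_2^2$ with independent $\chi^2_3$ variables. Differentiating the Laplace transform $\prod(1+2p_ir)^{-1/2}$ in $s$ shows that the density of $U$ has $s$-derivative $(p_1-p_2)(2f''-f')$. Therefore
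$$\frac d{ds}\tau(\theta(s))=-4\sqrt z\,(p_1-p_2)\,e^{-zt/2}f'(zt).$$
As a convolution of gamma densities, $f$ is self-decomposable and hence unimodal [19]. It remains to show that its mode $x_0$ is less than $zt$. By (14), $zt>\frac89\prod(1+p_i)$. So it suffices to bound $x_0$ by a continuous function of $s$ that is at most $\frac89\prod(1+p_i)$ at $s=0$.

*Case 1: at least three $p_i$ are positive.* The gamma factors of $f$ have scales $2p_i$ and shapes $a_i$, where $a_1=a_2=\frac32$ and $a_i=\frac12$ otherwise. Let $f_i$ be the convolution of $f$ with the exponential density of mean $2p_i$. Laplace transforms give
$$xf(x)=\sum_i2a_ip_if_i(x),\qquad2p_if_i'=f-f_i .$$
At $x_0$ we have $f_i\le f$, and differentiating the first identity gives $f=\sum a_i(f-f_i)$. Consequently, at $x_0$,
$$\Big(\sum_i2a_ip_i-x_0\Big)f=\sum_i2a_ip_i(f-f_i)\ge2p_2f .$$
Thus $x_0\le\sum p_i+2p_1$. At $s=0$ we have $p_1\le\frac12$, and so
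$$1+2p_1\le\tfrac89(1+p_1)(2-p_1)\le\tfrac89\prod_i(1+p_i).$$

*Case 2: exactly two $p_i$ are positive.* Here $f(x)$ is proportional to $x^2e^{-ax}J(bx)$, where
$$a=\frac{p_1+p_2}{4p_1p_2},\qquad b=\frac{p_1-p_2}{4p_1p_2},\qquad J(y)=\int_{-1}^1e^{yv}\sqrt{1-v^2}\,dv .$$
Integration by parts gives $yJ''+3J'=yJ$, and the Cauchy–Schwarz inequality gives $J'^2\le JJ''$. Hence $\beta(y)=yJ'(y)/J(y)$ satisfies $\beta^2+3\beta\le y^2$. At the mode, $\beta(bx_0)=ax_0-2$, which yields
$$x_0^2-(p_1+p_2)x_0-8p_1p_2\le0 .$$
So $x_0$ is at most the positive root of this quadratic. At $s=0$ put $w=p_1p_2\le\frac14$ and $x_1=\frac89\prod(1+p_i)=\frac89(2+w)$. Then
$$x_1^2-x_1-8w=\tfrac{16}{81}(1-4w)(7-w)\ge0,$$
so the root is at most $x_1$. ∎

*Proof of Theorem 4.2.* We have $16x^2\ge32/9$, so the two lemmas prove the claim for the measures of Lemma 4.3. For general $\mu$, move the mass of each arc $[j/N,(j+1)/N)$ to $j/N$, and mix in the uniform law on these points with weight $1/N$. The resulting measures satisfy $F_{\mu_N}\to F_\mu$ pointwise, so $W_{\mu_N}\to W_\mu$ almost surely. Hence $\mathbb P(W_\mu>x)\le\liminf_N\mathbb P(W_{\mu_N}>x)\le\mathbb P(|Z|>4x)$. ∎

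## 5 Testing for Goodness of Fit

Theorem 4.2 yields a critical value, and a confidence ball, that need neither simulation nor knowledge of $\mu$. Let $z_{1-\alpha/2}$ denote the standard normal quantile.

**Theorem 5.1.** *Let $0<\alpha\le0.059$. The largest $(1-\alpha)$-quantile of $W_\mu$ over all $\mu$ is $z_{1-\alpha/2}/4$, and*
$$\lim_{n\to\infty}\ \inf_\mu\ \mathbb P\Big(COT(\hat\mu_n,\mu)\le\frac{z_{1-\alpha/2}}{4\sqrt n}\Big)=1-\alpha .$$

*Proof.* Since $\mathbb P(|Z|>4\sqrt2/3)>0.059$, we have $x:=z_{1-\alpha/2}/4>\sqrt2/3$. The first claim follows from Theorem 4.2.

By Donsker's theorem, the processes can be coupled so that $\varepsilon_n=\|\sqrt n(G_n-\mathrm{id})-B\|_\infty\to0$ in probability. For small $\delta>0$, (4) and Theorem 4.2 give
$$\sup_\mu\mathbb P\big(\sqrt n\,COT(\hat\mu_n,\mu)>x\big)\le\mathbb P(|Z|>4(x-\delta))+\mathbb P(\varepsilon_n>\delta).$$
Let $n\to\infty$ and then $\delta\downarrow0$. The matching lower bound is attained at $\mu_*$. ∎

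Table 1 compares our formulas with the simulated values of [6]. The second and third rows are approximations. The second inserts the moments (1) into the Wilson–Hilferty formula, and the third inverts the tail in Theorem 3.3.

**Table 1.** Asymptotic critical values of the COT test.

| Level $\alpha$ | 0.1 | 0.05 | 0.01 |
|---|---|---|---|
| Uniform null, Monte Carlo [6] | 0.327 | 0.367 | 0.447 |
| Uniform null, three moments | 0.325 | 0.364 | 0.448 |
| Uniform null, tail formula | 0.316 | 0.359 | 0.443 |
| Worst null, Theorem 5.1 | not covered | 0.490 | 0.644 |

**Remark 2.** In the simulations of [6], the COT test of uniformity is only slightly less powerful than Rayleigh's test against von Mises alternatives. Theorem 3.3 gives a measure of the gap. Under an alternative $\mu$, the asymptotic $p$-value $p_n$ satisfies $-\frac2n\log p_n\to48\,COT(\mu,\lambda)^2$ almost surely. For a von Mises law with concentration $\kappa\to0$, we have $COT(\mu,\lambda)\sim\kappa/\pi^2$, while the corresponding slope of Rayleigh's test is asymptotic to $\kappa^2/2$. The local approximate Bahadur efficiency is therefore $96/\pi^4\approx0.986$.

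## 6 Discussion and Outlook

The uniform law is the hardest circular distribution for the empirical measure on average, and its limit law can be computed exactly. Large errors are nevertheless most likely for two antipodal atoms. In particular, the uniform critical values are not conservative for arbitrary nulls.

Some restriction on $x$ in Theorem 4.2 is necessary, since $\mathbb EW>\mathbb EW_{\mu_*}$. We do not expect $\sqrt2/3$ to be the best threshold, and our proof does not reach the level $\alpha=0.1$. It remains open which laws maximize $\mathbb P(W_\mu>x)$ for smaller $x$, and whether any law other than the uniform and the antipodal one is ever extremal.

## References

1. P. Baldi, G. Ben Arous, G. Kerkyacharian. Large deviations and the Strassen theorem in Hölder norm. *Stochastic Process. Appl.* 42 (1992).
2. S. Caracciolo, G. Sicuro. One-dimensional Euclidean matching problem: exact solutions, correlation functions, and universality. *Phys. Rev. E* 90 (2014).
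3. L. Chaumont. An extension of Vervaat's transformation and its consequences. *J. Theoret. Probab.* 13 (2000).
4. S. N. Cohen, M. Tegnér, J. Wiesel. Bounding quantiles of Wasserstein distance between true and empirical measure. arXiv:1907.02006.
5. J. Delon, J. Salomon, A. Sobolevski. Fast transport optimization for Monge costs on the circle. *SIAM J. Appl. Math.* 70 (2010).
6. S. Hundrieser, M. Klatt, A. Munk. The statistics of circular optimal transport. arXiv:2103.15426.
7. S. Janson. Brownian excursion area, Wright's constants in graph enumeration, and other Brownian areas. *Probab. Surv.* 4 (2007).
8. M. Kac. On distributions of certain Wiener functionals. *Trans. Amer. Math. Soc.* 65 (1949).
9. M. Kac. Toeplitz matrices, translation kernels and a related problem in probability theory. *Duke Math. J.* 21 (1954).
10. M. R. Leadbetter, G. Lindgren, H. Rootzén. *Extremes and Related Properties of Random Sequences and Processes*. Springer, 1983.
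11. M. Perman, J. A. Wellner. On the distribution of Brownian areas. *Ann. Appl. Probab.* 6 (1996).
12. S. C. Port. An elementary probability approach to fluctuation theory. *J. Math. Anal. Appl.* 6 (1963).
13. L. A. Shepp. On the integral of the absolute value of the pinned Wiener process. *Ann. Probab.* 10 (1982).
14. G. J. Székely, N. K. Bakirov. Extremal probabilities for Gaussian quadratic forms. *Probab. Theory Related Fields* 126 (2003).
15. G. Teschl. *Jacobi Operators and Completely Integrable Nonlinear Lattices*. AMS, 2000.
16. L. Tolmatz. Asymptotics of the distribution of the integral of the absolute value of the Brownian bridge for large arguments. *Ann. Probab.* 28 (2000).
17. J. G. Wendel. Order statistics of partial sums. *Ann. Math. Statist.* 31 (1960).
18. W. Xia. Distribution-free testing of linear type. arXiv:2608.30074.
19. M. Yamazato. Unimodality of infinitely divisible distribution functions of class L. *Ann. Probab.* 6 (1978).
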